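# Information limit of an arbitrary bounded dictionary whose atoms are randomly rotated in short blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mutual information between a vector $x\in\mathbb R^N$ with independent entries and the observation $y=DOx+z$. Here $z$ is Gaussian noise, $D$ is any deterministic dictionary of bounded operator norm, and $O$ is a known block diagonal matrix with independent Haar orthogonal blocks of length $n$. We prove a variational formula of replica symmetric type, with one order parameter per block. For bounded entries its error per entry is $O(n^{-1/84})$, uniformly in the dictionary and in the number of blocks. For uniformly square integrable entries the error still vanishes with $1/n$. The blocks may therefore grow arbitrarily slowly with $N$, and no incoherence or high-noise assumption is needed. When the prior is constant within each basis, it follows that every concatenation of orthonormal bases, once locally rotated, carries asymptotically the same information as a concatenation of Haar matrices. No locally rotated bounded dictionary with the same column norms carries more. For Bernoulli–Gaussian signals with unequal densities, every bounded rotationally invariant ensemble of the same energy carries strictly less.

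## 1. Introduction

Many signals are described as sparse combinations of the columns, or atoms, of an overcomplete dictionary $D\in\mathbb R^{M\times N}$. A common dictionary is a union of orthonormal bases with fast transforms, such as spikes, cosines and wavelets [2]. One would like to know how the choice of $D$ determines what can be learned about the coefficients.

Kabashima, Vehkaperä and Chatterjee [1] studied this question for $D=[O_1\cdots O_T]$ with independent Haar matrices $O_t$. Their replica calculation predicts the Gaussian $l_1$-recovery threshold when all bases carry the same density of non-zero coefficients, and a better one when the density is localized. They proposed the model as a description of predetermined dictionaries, and listed the noisy case as future work. Noisy regularized least squares was later treated by replicas [4]. For uniform density, the noiseless $l_1$ threshold has now been proved for a large class of deterministic dictionaries [3].

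The limits that bind every estimator are governed by the mutual information. Formulas for it have been predicted for rotationally invariant matrices [5, 6], for networks of them [7], and for several users with Haar precoders [8]. The published proofs known to us cover Gaussian matrices [9, 10], products ending in a Gaussian factor [11], and rotationally invariant matrices at high noise [12]. In these models, random matrices mix a positive fraction of all coordinates, which destroys the structure of a dictionary. Universality for structured matrices is known for regularized regression [13], and its information-theoretic counterpart is posed as an open question in [12, 14].

We show that the mixing need not be global. Take any bounded dictionary, split its atoms into groups of $n$, and rotate each group at random. For independent, uniformly square integrable coefficients, the mutual information is then given by an explicit formula. The error per coefficient tends to zero as $n\to\infty$, *whatever the size of the system*. With $n$ of order $\log N$, a fast dictionary keeps its $O(N\log N)$ cost. One block gives the rotationally invariant model, and $T$ blocks give the noisy version of [1]. The regime of interest here has $N/n$ order parameters, coupled through an arbitrary matrix.

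The proof uses a maximum principle on the set of all Gram matrices. We show that the mutual information and the proposed formula both have, at most points, the gradient of a Gaussian model. We then show that two functions with this property are close everywhere if they agree on decoupled systems.

Several ingredients come from earlier work. The formula is a blockwise version of the expectation consistent free energy of Opper and Winther [15]. The rotation identity of Section 3.2 adapts an argument of Pastur and Vasilchuk [16] from resolvents to posterior covariances. Obtaining concentration at a contact point is borrowed from the Hamilton–Jacobi approach to inference [17]. The order of limits resembles the Kac limit of spin glasses [18]. The main new step is the decoupling direction of Section 3.5, whose estimates do not depend on the number of blocks.

Section 2 gives the model and the theorem, and Section 3 the proof. Section 4 treats particular dictionaries, and Section 5 is a summary.

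## 2. Problem setting

Let $N=Bn$, and let $\Pi_b$ be the projector onto the $b$-th block of $n$ coordinates. A vector $a\in\mathbb R^B$ defines the *block scalar* matrix $A=\sum_ba_b\Pi_b$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Vectors are ordered componentwise, and symmetric matrices by the positive semidefinite order.

The observation is
$$y=DOx+z,\qquad O=\operatorname{diag}(O_1,\dots,O_B),\qquad z\sim\mathcal N(0,I_M).\tag{1}$$
The $O_b$ are Haar distributed on the $n\times n$ orthogonal group and are known to the observer. The entries of $x$, the $O_b$ and $z$ are all independent. The entries may have different laws, and the noise level is absorbed into $D$.

Let $\mathcal I(O)$ be the mutual information between $x$ and $y$ for fixed $O$. It depends on $D$ only through $\Gamma=D^{\mathsf T}D$, and we put $F(\Gamma)=\mathbb E\,\mathcal I(O)$.

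The prior enters through scalar channels. Define
$$I_b(\gamma)=\frac1n\sum_{i\in\text{block }b}I(x_i;\sqrt\gamma\,x_i+z_i),\qquad R_b(a)=\sup_{\gamma\ge0}\Big\{I_b(\gamma)-\tfrac12\ln(1+a\gamma)\Big\},$$
and set
$$\Phi_a(\Gamma)=\tfrac12\ln\det(I+A\Gamma)+n\sum_{b=1}^BR_b(a_b),\qquad \Phi(\Gamma)=\min_{a\in[0,\infty)^B}\Phi_a(\Gamma).\tag{2}$$
The function $R_b$ takes values in $[0,\infty]$ and is convex and lower semicontinuous. It vanishes once $a$ reaches the largest second moment in the block. Hence the minimum exists. Informally, block $b$ acts as a Gaussian vector of variance $a_b$ together with a decodable message of rate $R_b(a_b)$.

**Theorem 1.** *Let $K\ge1$, let $M,B,n$ be arbitrary, and let $D$ be any $M\times N$ matrix with $\|D\|^2\le K$.*

*(a) If $|x_i|\le1$ for all $i$, then*
$$|F(\Gamma)-\Phi(\Gamma)|\le c_K\,n^{-1/84}N,$$
*where $c_K$ depends only on $K$. The same bound holds for $|\mathcal I(O)-\Phi(\Gamma)|$ with probability at least $1-2e^{-\sqrt N}$.*

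*(b) Suppose instead that the laws of the entries lie in a family $\mathcal P$ over which $x_i^2$ is uniformly integrable. Then both statements hold with $c_Kn^{-1/84}$ replaced by some $\varepsilon_{K,\mathcal P}(n)$ that tends to zero as $n\to\infty$.*

Part (b) covers any finite family of laws with finite variance, including the sparse priors of [1]. We have not tried to optimize the exponent.

## 3. Comparison approach

### 3.1 Formulation

We prove (a) here and deduce (b) in Appendix B. The notation $\lesssim$ hides constants that depend only on $K$. Put
$$h=n^{-1/28},\qquad\mathcal K=\{\Gamma:0\le\Gamma\le KI\}.$$
Since $0\le\mathcal I(O),\Phi\le KN/2$, we may assume $h\le1/2$. We restrict the minimum in (2) to $[0,1]^B$, which does not change it.

We may also take the $O_b$ Haar distributed on $SO(n)$. Indeed, $O=JO'$, where $O'$ is Haar on $SO(n)^B$ and $J$ is an independent diagonal sign matrix. Conditioning on $J$ replaces $\Gamma$ by $J\Gamma J$, and $\Phi(J\Gamma J)=\Phi(\Gamma)$.

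Let $\xi=Ox$, let $C=\operatorname{Cov}(\xi\mid y,O)$, and let $\Sigma(\Gamma)=\mathbb EC$. We use the standard derivative formulas for Gaussian channels [19]. For $\Gamma>0$ and symmetric $\Delta$,
$$dF[\Delta]=\tfrac12\operatorname{tr}(\Delta\Sigma),\qquad d\Sigma[\Delta]=-\mathbb E[C\Delta C].\tag{3}$$
In particular, $\Sigma$ is nonincreasing in $\Gamma$. Because $\mathbb E\xi\xi^{\mathsf T}\le I$, comparison with the linear estimator $(I+\Gamma)^{-1}D^{\mathsf T}y$ gives
$$0\le\Sigma(\Gamma)\le(I+\Gamma)^{-1}.\tag{4}$$
The gradient of $\Phi_a$ is $\frac12G_a(\Gamma)$, where
$$G_a(\Gamma)=A(I+\Gamma A)^{-1}$$
is the posterior covariance for the prior $\mathcal N(0,A)$. It lies between $0$ and $I$. So $F$ and $\Phi$ are both concave, nondecreasing and $\frac12$-Lipschitz for $\|\cdot\|_1$.

They also agree on decoupled systems. Let $m_b=2I_b'$ be the average scalar minimum mean square error (MMSE) in block $b$, and put $\alpha_b(\gamma)=m_b(\gamma)/(1-\gamma m_b(\gamma))$. The next lemma is a form of the single crossing property of [20]. It needs only finite variances.

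**Lemma 2.** *The function $\alpha_b$ is nonincreasing, and*
$$\min_{a\ge0}\{\tfrac12\ln(1+a\gamma)+R_b(a)\}=I_b(\gamma).$$
*For $\gamma>0$ the only minimizer is $\alpha_b(\gamma)$. In particular, $F=\Phi$ on nonnegative block scalar matrices.*

*Proof.* For a deterministic block, $\alpha_b=0$. Otherwise the scalar version of (3) and Jensen's inequality give $m_b'\le-m_b^2$, so $1/\alpha_b=1/m_b-\gamma$ is positive and nondecreasing.

The $\gamma$-derivative of $I_b(\gamma)-\frac12\ln(1+a\gamma)$ has the sign of $\alpha_b(\gamma)-a$. By the definition of $R_b$, the bracket in the lemma is at least $I_b(\gamma)$, with equality exactly when $\gamma$ attains the supremum defining $R_b(a)$. This happens for $a=\alpha_b(\gamma)$, and for no other $a$ if $\gamma>0$. Finally, $F(\sum_b\gamma_b\Pi_b)=n\sum_bI_b(\gamma_b)$. ∎

Let $f$ be $F$ or $\Phi$, fix $\Gamma\in\mathcal K$, and write $\Gamma_e=\Gamma+eI$ and $u(e)=f(\Gamma_e)$. Call $e\in(0,1)$ *regular* if $u$ is differentiable at $e$ and
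$$u(e+r)\ge u(e)+ru'(e)-h^{-2}Nr^2\qquad(0\le r\le1).\tag{5}$$
The positive measure $-u''$ has mass at most $N/2$. By the one-sided maximal inequality, the points where $u'(e)-u'(e+r)>2h^{-2}Nr$ for some $r>0$ have Lebesgue measure at most $h^2$. Hence the irregular points have measure at most $h^2$.

We shall prove the following property for both functions.

> **(G)** For every $\Gamma\in\mathcal K$ there is a nonincreasing map $a:(0,1)\to(0,1]^B$ such that, at each regular $e$, the function $f$ is differentiable at $\Gamma_e$ and
> $$\|2\nabla f(\Gamma_e)-G_{a(e)}(\Gamma)\|_1\lesssim hN.$$

It suffices to find a map into $[0,1]^B$. One can then replace each $a_b$ by $\max(a_b,\zeta)$ with $\zeta>0$ sufficiently small.

### 3.2 An identity for random orthogonal blocks

Fix $\Gamma\in\mathcal K$ and $e\in(0,1)$. In this subsection and the next, $C$ and $\Sigma$ refer to the channel with Gram matrix $\Gamma_e$. Put
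$$W=I-\Gamma C,\qquad v_b=\tfrac1n\operatorname{tr}(\Pi_bC),\qquad w_b=\tfrac1n\operatorname{tr}(\Pi_bW).$$

**Lemma 3.** *For each $b$,*
$$\mathbb E[v_b\Pi_bW-w_b\Pi_bC]=\frac1n\,\mathbb E[\Pi_bC\Pi_bW-\Pi_bW\Pi_bC].\tag{6}$$

*Proof.* Invariance of Haar measure gives $\Sigma(Q\Gamma_eQ^{\mathsf T})=Q\Sigma(\Gamma_e)Q^{\mathsf T}$ for $Q\in SO(n)^B$. Let $E_{ij}$ denote the matrix units, and take $\Omega=E_{ij}-E_{ji}$ with $i,j$ in block $b$. Differentiating along $Q=\exp(\theta\Omega)$ and using (3), we obtain
$$\Omega\Sigma-\Sigma\Omega=-\mathbb E[C(\Omega\Gamma-\Gamma\Omega)C].$$
Equivalently, $\mathbb E[C\Omega W]=\mathbb E[W^{\mathsf T}\Omega C]$. For any matrices $X,Y$,
$$\sum_{i,j\in\text{block }b}E_{ji}X(E_{ij}-E_{ji})Y=\operatorname{tr}(\Pi_bX)\,\Pi_bY-\Pi_bX^{\mathsf T}\Pi_bY.$$
Apply this to $(X,Y)=(C,W)$ and to $(W^{\mathsf T},C)$. ∎

### 3.3 Gradient of the mutual information

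To use (6), we need $v_b$ and $w_b$ to concentrate, although each involves only $n$ coordinates. We obtain this for most blocks by testing all sign patterns on the blocks at once. There are $2^{N/n}$ patterns, few enough for concentration at the scale of the whole system.

**Lemma 4.** *If $e$ is regular for $F$, then*
$$\mathbb E\|C\|_F^2+\mathbb E\|W\|_F^2\lesssim h^{-2}N,\qquad\frac1B\sum_b(\operatorname{Var}v_b+\operatorname{Var}w_b)\lesssim h^4.$$

*Proof.* By (3) and (5), $\mathbb E\|C\|_F^2=-2u''(e)\le4h^{-2}N$. This gives the first bound.

Concavity gives $u(e+2r)\le u(e)+ru'(e)+ru'(e+r)$. With (5), it follows that $u'(e)-u'(e+r)\le4h^{-2}Nr$ for $r\le1/2$. Set $\eta=h^8$ and $\Sigma^+=\Sigma(\Gamma_{e+2\eta})$. Then
$$\Sigma^+\le\Sigma,\qquad\operatorname{tr}(\Sigma-\Sigma^+)\lesssim h^6N.\tag{7}$$

Let $\mathcal Q$ consist of the matrices $I+\sigma$ and $I+(\sigma\Gamma+\Gamma\sigma)/(2K)$, where $\sigma$ runs over the block scalar sign matrices. It has at most $2^{B+1}$ members, and each $P\in\mathcal Q$ satisfies $0\le P\le2I$.

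For $P\in\mathcal Q$, introduce a further observation $y'=(\eta P)^{1/2}\xi+z'$ with fresh noise. Let $J_P$ be the mutual information between $\xi$ and $y'$ under the posterior given the realized $(y,O)$. The Gaussian entropy bound and (3) give
$$J_P\le\frac\eta2\operatorname{tr}(PC),\qquad\mathbb EJ_P=F(\Gamma_e+\eta P)-F(\Gamma_e)\ge\frac\eta2\operatorname{tr}(P\Sigma^+).$$
Consequently,
$$\operatorname{tr}P(\Sigma-C)\le2\operatorname{tr}(\Sigma-\Sigma^+)+\frac2\eta(\mathbb EJ_P-J_P).\tag{8}$$

The variable $J_P$ is the conditional expectation, given $(y,O)$, of the difference between the information densities of the observations $(y,y')$ and $y$. By Appendix A, each of these is sub-Gaussian about its mean with variance proxy $\lesssim N$. Conditional Jensen and the bound for a maximum of sub-Gaussian variables yield
$$\mathbb E\max_{P\in\mathcal Q}(\mathbb EJ_P-J_P)\lesssim\sqrt{NB}=h^{14}N.$$
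By (7) and (8), $\mathbb E\max_P\operatorname{tr}P(\Sigma-C)\lesssim h^6N$. The summand $I$ in $P$ contributes $\operatorname{tr}(\Sigma-C)$, which has mean zero. Maximizing over the signs therefore gives
$$\frac1B\sum_b\big(\mathbb E|v_b-\mathbb Ev_b|+\mathbb E|w_b-\mathbb Ew_b|\big)\lesssim h^6.\tag{9}$$

It remains to pass to variances. We have $0\le v_b\le1$, and Cauchy–Schwarz gives
$$(1-w_b)^2\le v_b\cdot\tfrac1n\operatorname{tr}(\Pi_b\Gamma C\Gamma)\le\tfrac1n\mathbb E\big[|\Pi_b\Gamma\xi|^2\mid y,O\big].$$
Given $x$, the blocks of $\xi$ are independent and uniform on spheres of radius at most $\sqrt n$. Hence $\mathbb E(q\cdot\xi)^4\le3|q|^4$ for every fixed $q$, and so $\mathbb E(1-w_b)^4\le3K^4$. Now combine (9) with $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, where the expectation includes the average over $b$. ∎

**Proposition 5.** *$F$ has property (G).*

*Proof.* By (4), $I-\Gamma\Sigma$ is invertible. Define
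$$\hat A=\Sigma(I-\Gamma\Sigma)^{-1},\qquad a_b(e)=\tfrac1n\operatorname{tr}(\Pi_b\hat A).$$
For invertible $\Sigma$ we have $\hat A=(\Sigma^{-1}-\Gamma)^{-1}$. This shows that $\hat A$ is symmetric, lies between $0$ and $I$, and is nondecreasing in $\Sigma$. The singular case follows by continuity. Thus $a(e)$ is nonincreasing in $e$. Also $(I-\Gamma\Sigma)^{-1}=I+\Gamma\hat A$.

Let $e$ be regular. Write $\bar v_b,\bar w_b$ for the means of $v_b,w_b$, and put
$$X_b=\bar v_b\Pi_b(I-\Gamma\Sigma)-\bar w_b\Pi_b\Sigma=\Pi_b(\bar v_bI-\bar w_b\hat A)(I-\Gamma\Sigma).$$
By (6),
$$\|X_b\|_F\le\big(\operatorname{Var}v_b\cdot\mathbb E\|\Pi_bW\|_F^2\big)^{1/2}+\big(\operatorname{Var}w_b\cdot\mathbb E\|\Pi_bC\|_F^2\big)^{1/2}+\frac2n\mathbb E\big[\|\Pi_bC\|_F\|\Pi_bW\|_F\big].$$
Set $r_b=\|\Pi_b(\bar v_bI-\bar w_b\hat A)\|_F$, so that $r_b\le(1+K)\|X_b\|_F$. Cauchy–Schwarz over $b$ and Lemma 4 give
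$$\sqrt n\sum_br_b\lesssim\sqrt{nBh^4}\,\sqrt{h^{-2}N}+n^{-1/2}h^{-2}N\lesssim hN.\tag{10}$$

We claim that $\|\Pi_b(\hat A-a_bI)\|_F\le r_b/c_0$, where $c_0=1/(8K^2)$. If $|\bar w_b|\ge c_0$, this holds because $a_b\Pi_b$ is the multiple of $\Pi_b$ closest to $\Pi_b\hat A$. Suppose that $|\bar w_b|<c_0$. Cauchy–Schwarz and $\Sigma\le I$ give $(1-\bar w_b)^2\le K^2\bar v_b$, so $\bar v_b\ge2c_0$. Then $r_b\ge c_0\sqrt n$, while the left side of the claim is at most $\sqrt n$.

Each matrix $\Pi_b(\hat A-a_bI)$ has rank at most $n$, so (10) implies $\|\hat A-A\|_1\lesssim hN$. The proposition follows from the identity
$$\Sigma-G_a(\Gamma)=(I-\Sigma\Gamma)(\hat A-A)(I-\Gamma G_a(\Gamma)),$$
whose outer factors have norm at most $1+K$. ∎

### 3.4 Gradient of the variational formula

**Proposition 6.** *$\Phi$ has property (G).*

*Proof.* We use Topkis's lattice argument [21]. Put $Y=\Gamma_e(I+A\Gamma_e)^{-1}$, a symmetric matrix. For $b\ne c$,
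$$\partial_{a_b}\partial_{a_c}\ln\det(I+A\Gamma_e)=-\|\Pi_bY\Pi_c\|_F^2\le0.$$
The remaining part of $\Phi_a$ is separable. Hence $\Phi_{a\wedge a'}+\Phi_{a\vee a'}\le\Phi_a+\Phi_{a'}$ at $\Gamma_e$. Moreover, $\partial_e\Phi_a(\Gamma_e)=\frac12\operatorname{tr}G_a(\Gamma_e)$ is strictly increasing in each $a_b$, because
$$\partial_{a_b}G_a(\Gamma_e)=(I+A\Gamma_e)^{-1}\Pi_b(I+\Gamma_eA)^{-1}.$$

Let $a$ and $a'$ be minimizers at $e$ and $e'$, with $e\le e'$. Then $\Phi_{a\wedge a'}(\Gamma_e)\le\Phi_{a'}(\Gamma_e)$. If $e<e'$ and $a\wedge a'\ne a'$, this inequality becomes strict at $e'$, contradicting the choice of $a'$. Every selection $a^*(e)$ of minimizers is therefore nonincreasing.

If $e=e'$, the same inequality shows that $a\wedge a'$ is a minimizer. When $u$ is differentiable at $e$, all minimizers satisfy $\frac12\operatorname{tr}G_a(\Gamma_e)=u'(e)$. This forces $a=a\wedge a'=a'$.

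So at a regular $e$ the minimizer is unique. By compactness and lower semicontinuity, minimizers at nearby Gram matrices converge to it. Hence $\Phi$ is differentiable at $\Gamma_e$, with
$$2\nabla\Phi(\Gamma_e)=G_{a^*(e)}(\Gamma_e)=G_{a(e)}(\Gamma),\qquad a_b(e)=\frac{a_b^*(e)}{1+ea_b^*(e)}.$$
The map $a(e)$ is nonincreasing. ∎

### 3.5 A decoupling direction

We now measure how far $\Gamma\in\mathcal K$ is from being block scalar. Put $\tilde\Gamma=I+\Gamma$ and
$$p_b=\tfrac1n\operatorname{tr}(\Pi_b\tilde\Gamma),\qquad q_b=\tfrac1n\operatorname{tr}(\Pi_b\tilde\Gamma^{-1}),\qquad\mathcal L(\Gamma)=n\sum_b(p_bq_b-1).$$
We have $1\le1/q_b\le p_b\le K+1$, so $0\le\mathcal L\le KN$. With $P=\sum_bp_b\Pi_b$, expanding the square shows that
$$\mathcal L(\Gamma)=\|\tilde\Gamma^{-1/2}(\tilde\Gamma-P)P^{-1/2}\|_F^2\ge(K+1)^{-2}\|\Gamma-(P-I)\|_F^2.\tag{11}$$
The matrix $P-I$ is block scalar and belongs to $\mathcal K$.

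**Lemma 7.** *Let $\Gamma\in\mathcal K$ and $a\in(0,1]^B$, and let $\mathcal C\subset(0,1]^B$ be totally ordered. There is a smooth curve in $\mathcal K$, starting at $\Gamma$, whose initial velocity $\Delta$ satisfies $\|\Delta\|\le K+K^2$ and*
$$\operatorname{tr}\Delta\big(G_{a'}(\Gamma)-G_a(\Gamma)\big)\ge0\quad\text{for all }a'\in\mathcal C,\tag{12}$$
$$d\mathcal L[\Delta]\le-(K+1)^{-2}\mathcal L(\Gamma).\tag{13}$$

*Proof.* Write $\lambda_b=1/a_b$, $\Lambda=A^{-1}$, $H=\Gamma+\Lambda$ and $G=H^{-1}=G_a(\Gamma)$. Let $\gamma\in\mathcal K$ be a block scalar matrix, to be chosen below, and put
$$S=(\Lambda+\gamma)^{-1}=\sum_bs_b\Pi_b,\qquad E=\Gamma-\gamma.$$
Both $G$ and $S$ lie between $(\Lambda+KI)^{-1}$ and $\Lambda^{-1}$. Therefore the curve
$$\Gamma(\tau)=((1-\tau)G+\tau S)^{-1}-\Lambda,\qquad0\le\tau\le1,$$
stays in $\mathcal K$. Its initial velocity is
$$\Delta=H-HSH=-E-ESE.$$
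The norm bound follows from $\|E\|\le K$ and $\|S\|\le1$.

*Choice of $\gamma$ and proof of (12).* For $a'\in\mathcal C$, define $\lambda'$ and $\Lambda'$ as above. Put $G'=(\Gamma+\Lambda')^{-1}$, $V=\Lambda'-\Lambda$ and $\mu_b=\frac1n\operatorname{tr}(\Pi_bG')$. The identities
$$H(G'-G)=-VG',\qquad H(G'-G)H=-V+VG'V$$
give
$$\operatorname{tr}\Delta(G'-G)=n\sum_bs_b\mu_b(\lambda_b'-\lambda_b)\big(g_b(\lambda')-\gamma_b\big),\qquad g_b(\lambda')=\frac1{\mu_b}-\lambda_b'.\tag{14}$$
Since $(\Lambda'+KI)^{-1}\le G'\le\Lambda'^{-1}$, we have $0\le g_b\le K$. Also
$$\frac{\partial g_b}{\partial\lambda_c'}=\frac{\|\Pi_bG'\Pi_c\|_F^2}{n\mu_b^2}-\delta_{bc}\ge0,$$
where the case $b=c$ is Cauchy–Schwarz. Choose
$$\gamma_b=\sup\{g_b(\lambda'):a'\in\mathcal C,\ \lambda_b'<\lambda_b\},$$
with $\gamma_b=0$ if this set is empty.

If $\lambda_b'<\lambda_b$, then $g_b(\lambda')\le\gamma_b$. If $\lambda_b'>\lambda_b$, the total order shows that $\lambda'$ dominates every vector in the supremum, so $g_b(\lambda')\ge\gamma_b$. Every term of (14) is thus nonnegative.

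*Proof of (13).* Put $\tilde\gamma=\gamma+I$, $\tilde\Lambda=\Lambda-I\ge0$ and $\tilde E=\tilde\Gamma^{-1}-\tilde\gamma^{-1}$. Then $S=(\tilde\Lambda+\tilde\gamma)^{-1}$ and $\tilde\Gamma^{-1}E=-\tilde E\tilde\gamma$. At $\tau=0$ we obtain
$$\frac{d\tilde\Gamma}{d\tau}=-E-ESE,\qquad\frac{d\tilde\Gamma^{-1}}{d\tau}=-\tilde E-\tilde E(\tilde\gamma\tilde\Lambda S)\tilde E.$$
For symmetric $X$ and block scalar $Z\ge0$, we have $\frac1n\operatorname{tr}(\Pi_bXZX)\ge z_b\big(\frac1n\operatorname{tr}\Pi_bX\big)^2$. Taking block traces therefore gives
$$\dot p_b\le-s_b(p_b-\tilde\gamma_b)(p_b+\tilde\lambda_b),\qquad\dot q_b\le s_b(1-\tilde\gamma_bq_b)(1+\tilde\lambda_bq_b).$$
Define $\varphi(t)=s_b(t-\tilde\gamma_b)(t+\tilde\lambda_b)/t$. The two inequalities read $\dot p_b/p_b\le-\varphi(p_b)$ and $\dot q_b/q_b\le\varphi(1/q_b)$. For $1\le t\le K+1$,
$$\varphi'(t)=\frac{1+\tilde\gamma_b\tilde\lambda_b/t^2}{\tilde\gamma_b+\tilde\lambda_b}\ge\min\Big(\frac1{\tilde\gamma_b},\frac{\tilde\gamma_b}{t^2}\Big)\ge(K+1)^{-2}.$$
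It follows that
$$\frac{d(p_bq_b)}{d\tau}\le-\frac{p_bq_b\,(p_b-1/q_b)}{(K+1)^2}\le-\frac{p_bq_b-1}{(K+1)^2}.$$
Summing over $b$ proves (13). ∎

### 3.6 Proof of Theorem 1(a)

Let $(f_1,f_2)$ be $(F,\Phi)$ or $(\Phi,F)$. Let $(\Gamma^*,e^*)$ maximize
$$\Psi(\Gamma,e)=\frac1h\int_0^hf_1(\Gamma+tI)\,dt-f_2(\Gamma+eI)-h^{-2}N(e-h)^2-h^{1/3}\mathcal L(\Gamma)$$
over the compact set $\mathcal K\times[0,2]$.

Comparison with $e=h$ gives $|e^*-h|\le h^2/2$, so $e^*\in(0,1)$. The concave function $e\mapsto f_2(\Gamma^*+eI)$ is touched from below at $e^*$ by a parabola with leading coefficient $-h^{-2}N$. It is therefore differentiable there and satisfies (5). Thus $e^*$ is regular for $f_2$.

Let $a^{(1)}$ and $a^{(2)}$ be the maps that (G) provides for $f_1$ and $f_2$ at $\Gamma^*$. Apply Lemma 7 with
$$a=a^{(2)}(e^*),\qquad\mathcal C=\{a^{(1)}(t):0<t<h\}.$$
Along the resulting curve, the difference quotients of $\Psi(\cdot,e^*)$ at $\tau=0$ are nonpositive.

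For each $t$ that is regular for $f_1$, (G) and (12) give
$$\operatorname{tr}\Delta\big(\nabla f_1(\Gamma^*+tI)-\nabla f_2(\Gamma^*+e^*I)\big)\ge-O(hN).$$
The irregular $t$ occupy a fraction at most $h$ of $(0,h)$. For them the difference quotients are $O(N)$, by the Lipschitz bound. Letting $\tau\downarrow0$ and using (13), we get
$$0\ge-O(hN)+h^{1/3}(K+1)^{-2}\mathcal L(\Gamma^*).$$
Hence $\mathcal L(\Gamma^*)\lesssim h^{2/3}N$.

By (11) and $\|\cdot\|_1\le\sqrt N\|\cdot\|_F$, the matrix $\Gamma^*$ is within $O(h^{1/3}N)$ in trace norm of a block scalar matrix in $\mathcal K$. There $f_1=f_2$ by Lemma 2. So $\Psi(\Gamma^*,e^*)\le O(h^{1/3}N)$, and for every $\Gamma\in\mathcal K$,
$$f_1(\Gamma)-f_2(\Gamma)\le\Psi(\Gamma,h)+O(h^{1/3}N)\le O(h^{1/3}N).$$
Since $h^{1/3}=n^{-1/84}$, the two choices of $(f_1,f_2)$ prove the bound for $F$.

By Appendix A, $|\mathcal I(O)-F|\lesssim N^{3/4}\le n^{-1/4}N$ with probability at least $1-2e^{-\sqrt N}$. This proves the bound for $\mathcal I(O)$. ∎

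### 3.7 The error covariance

The theorem also identifies the error covariance of the Bayes estimator, for most values of an added direct observation of precision $e$. This precision may be taken to vanish slowly as $n\to\infty$.

**Corollary 8.** *Under the assumptions of Theorem 1(a), let $a^*(e)\in[0,1]^B$ minimize $\Phi_a(\Gamma_e)$. Then*
$$\int_0^1\|\Sigma(\Gamma_e)-G_{a^*(e)}(\Gamma_e)\|_1\,de\lesssim n^{-1/168}N.$$

*Proof.* Let $\eta=n^{-1/168}<e<1$, and let $Q$ be symmetric with $\|Q\|\le1$. Theorem 1, with $K+2$ in place of $K$, and concavity of $\Phi_{a^*(e)}$ give
$$F(\Gamma_e+\eta Q)-F(\Gamma_e)\le\frac\eta2\operatorname{tr}QG_{a^*(e)}(\Gamma_e)+O(\eta^2N).$$
The left side equals $\frac12\int_0^\eta\operatorname{tr}Q\Sigma(\Gamma_e+tQ)\,dt$. Each $\Sigma(\Gamma_e+tQ)$ lies between $\Sigma(\Gamma_{e+\eta})$ and $\Sigma(\Gamma_{e-\eta})$. Maximizing over $Q$ bounds the integrand of the corollary by
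$$O(\eta N)+2\operatorname{tr}[\Sigma(\Gamma_{e-\eta})-\Sigma(\Gamma_{e+\eta})].$$
This integrates to $O(\eta N)$. The interval $e\le\eta$ also contributes $O(\eta N)$. ∎

## 4. Case studies

In this section the signal-to-noise ratio $s>0$ and the number of bases $T$ are fixed. The priors are fixed laws of finite variance. Limits are taken as $n\to\infty$, with no restriction on how fast $N$ grows.

### 4.1 Concatenations of orthonormal bases

Let $N=TM$, with $n$ dividing $M$. Let the $t$-th group of $M$ entries have law $p_t$, with associated functions $I_t$, $R_t$, $m_t$ and $\alpha_t$. Define
$$\psi(s)=\min_{a_1,\dots,a_T\ge0}\Big\{\tfrac12\ln\Big(1+s\sum_ta_t\Big)+\sum_tR_t(a_t)\Big\}.\tag{15}$$

**Corollary 9.** *Consider the locally rotated model (1).*

*(a) For any orthogonal matrices $U_1,\dots,U_T$, the dictionary $D=\sqrt s\,[U_1\cdots U_T]$ satisfies $F/M\to\psi(s)$, uniformly in the $U_t$.*

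*(b) For any $M\times TM$ dictionaries of bounded operator norm with columns of length at most $\sqrt s$, we have $\limsup F/M\le\psi(s)$.*

*Proof.* In (2), take $a$ constant on each group, equal to a minimizer of (15). The arithmetic–geometric mean inequality gives $\ln\det(I+DAD^{\mathsf T})\le M\ln(1+s\sum_ta_t)$. So $\Phi\le M\psi(s)$ in both cases.

For the lower bound in (a), write a general $A$ as $\operatorname{diag}(A_1,\dots,A_T)$. Let $a_{t,1}\ge\dots\ge a_{t,M}$ be the diagonal entries of $A_t$. By Ky Fan's inequalities [22], the spectrum of $\sum_tU_tA_tU_t^{\mathsf T}$ is majorized by $(\sum_ta_{t,i})_{i\le M}$. Concavity of the logarithm then gives
$$\Phi_a\ge\sum_{i=1}^M\Big\{\tfrac12\ln\Big(1+s\sum_ta_{t,i}\Big)+\sum_tR_t(a_{t,i})\Big\}\ge M\psi(s).$$
Now apply Theorem 1. ∎

The choice $n=M$ is the ensemble of [1]. Its information is thus reproduced by spikes, cosines, wavelets or any other orthonormal bases, after rotations whose length tends to infinity arbitrarily slowly.

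Applying Lemma 2 to one coordinate at a time shows that every minimizer of (15) satisfies
$$a_t=\alpha_t(\gamma_t),\qquad\gamma_t=\Big(s^{-1}+\sum_{t'\ne t}a_{t'}\Big)^{-1}.\tag{16}$$
Here $a_t$ plays the role of $\Lambda_t^{-1}$ in the integral formula of [1].

### 4.2 Uniform and non-uniform densities

Consider a rotationally invariant dictionary $D_0V$, where $V$ is an $N\times N$ Haar matrix, $\|D_0\|$ is bounded and $\|D_0\|_F^2\le sN$. This is (1) with $B=1$. Theorem 1 and the arithmetic–geometric mean inequality bound its limiting information per row by
$$\psi_{\rm ri}(s)=\min_{a\ge0}\sup_{\gamma\ge0}\Big\{\tfrac12\ln(1+sTa)+\sum_t\big[I_t(\gamma)-\tfrac12\ln(1+a\gamma)\big]\Big\}.$$
The bound is attained by $D_0=\sqrt{sT}\,[I_M\ 0]$. The next result is the information-theoretic counterpart of the gain predicted in [1].

**Corollary 10.** *We have $\psi_{\rm ri}\le\psi$, with equality if the $p_t$ coincide. If $p_t=(1-\rho_t)\delta_0+\rho_t\mathcal N(0,1)$ and the $\rho_t$ are not all equal, then $\psi_{\rm ri}(s)<\psi(s)$ for every $s>0$.*

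*Proof.* For equal priors, convexity of $R_t$ gives (15) a constant minimizer, and the two formulas agree.

In general, let $(a_t)$ minimize (15), with mean $\bar a$ and empirical variance $\nu$. Take $D_0=\sqrt{sT}\,[I_M\ 0]$. The law of $D_0V$ is unchanged by block rotations, so we may apply Theorem 1 conditionally on $V$, with $B=T$. If $X$ is the upper left $M\times M$ corner of $VAV^{\mathsf T}$, this gives
$$\psi_{\rm ri}(s)\le\frac1{2M}\mathbb E\ln\det(I+sTX)+\sum_tR_t(a_t)+o(1).$$
We have $\mathbb EX=\bar aI$, and $\mathbb EX_{ij}^2=N\nu/((N-1)(N+2))$ for $i\ne j$. Strong concavity of $\ln(1+sT\,\cdot)$ on $[0,\max_ta_t]$ then yields $\psi_{\rm ri}(s)\le\psi(s)-c\nu$ for some $c>0$.

It remains to exclude $\nu=0$ for unequal Bernoulli–Gaussian densities. If $\nu=0$, then by (16) all the $m_t(\gamma)$ agree at some $\gamma>0$. The MMSE is a minimum of affine functions of the density $\rho$, so it is concave in $\rho$. It is at most $\rho/(1+\rho\gamma)$, with equality at $\rho=1$. A concave function on $[0,1]$ whose only maximum is at $1$ is strictly increasing. Hence the $\rho_t$ would all be equal. ∎

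### 4.3 Tight frames

**Corollary 11.** *Let the entries of $x$ have a common law, with function $R$, and fix $\beta=M/N\in(0,1]$. Suppose that $DD^{\mathsf T}=(s/\beta)I$ and that all columns of $D$ have the same length. Then, in model (1),*
$$F/N\to\min_{a\ge0}\{\tfrac\beta2\ln(1+sa/\beta)+R(a)\}.$$

*Proof.* Constant $a$ gives the upper bound on $\Phi$. For general $A$, choose an orthonormal basis $u_1,\dots,u_M$ of the row space that diagonalizes the compression of $A$. The projector onto that space has constant diagonal $\beta$. Jensen's inequality therefore gives
$$\ln\det(I+A\Gamma)=\sum_i\ln\Big(1+\frac s\beta u_i^{\mathsf T}Au_i\Big)\ge\beta n\sum_b\ln\Big(1+\frac{sa_b}\beta\Big),$$
which yields the matching lower bound. ∎

This covers every selection of rows from a Hadamard matrix and every selection of Fourier sine–cosine pairs, including a contiguous low-pass band.

### 4.4 Priors that vary within a basis

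When the prior varies inside a basis, the choice of bases matters again, and (2) describes how. Let $D=\sqrt s\,[I\ U]$, where $U$ is orthogonal with entries $\pm M^{-1/2}$. Divide each basis into $q$ equal consecutive segments, each a union of blocks, with priors $p_{t,k}$. Put
$$\psi_q(s)=\min_{(a_{t,k})\ge0}\Big\{\frac1{2q^2}\sum_{k,l}\ln\big(1+s(a_{1,k}+a_{2,l})\big)+\frac1q\sum_{t,k}R_{t,k}(a_{t,k})\Big\}.$$

**Proposition 12.** *For every such $U$ we have $\Phi\ge M\psi_q(s)$. If $M$ and $q$ are powers of two with $q^2\le M$, equality holds for the Walsh basis in Paley order.*

*Proof.* Combine $\ln(1+r)=\int_0^\infty(1-e^{-\theta r})e^{-\theta}\,d\theta/\theta$ with the Golden–Thompson inequality [22]. This gives
$$\ln\det(I+sA_1+sUA_2U^{\mathsf T})\ge\frac1M\sum_{i,j}\ln\big(1+s(A_1)_{ii}+s(A_2)_{jj}\big),$$
with equality if $A_1$ and $UA_2U^{\mathsf T}$ commute. Choose one index uniformly and independently from each segment. The resulting lower bound on $\Phi_a/M$ is the expectation of the bracket defining $\psi_q$, so it is at least $\psi_q(s)$.

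In Paley order, with $M=2^m$ and the most significant binary digit first, $U_{ij}=M^{-1/2}(-1)^{\sum_ri_rj_{m+1-r}}$. Let $A_1$ and $A_2$ be constant on segments. Then $A_1$ depends only on the first $\log_2q$ digits, while $UA_2U^{\mathsf T}$ acts only on the last $\log_2q$ digits. They commute, which gives equality. ∎

The inequality can be strict. Take $q=2$, with standard Gaussian entries on the first half of each basis and zeros on the second. The information per row is $\frac18\ln[(1+2s)(1+s)^2]$ in Paley order, and $\frac18\ln[(1+2s)(1+s)^2+s^4/4]$ in Sylvester order. Both dictionaries have the smallest coherence possible for two bases.

## 5. Summary

For independent, uniformly square integrable coefficients in Gaussian noise, we determined the mutual information of every bounded dictionary after random rotations in blocks of length $n$. The error per coefficient vanishes as $n\to\infty$, uniformly in the system size. When the prior is constant within each basis, the Haar model of [1] is exact for all locally rotated concatenations of orthonormal bases. It is also optimal among locally rotated bounded dictionaries with the same column norms.

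A theorem for all dictionaries needs some randomization. For $\sqrt s\,[I\ I]$ with uniform $\pm1$ entries and no rotation, the information per row is at most $\frac32\ln2$, whereas $\psi(s)\to2\ln2$ as $s\to\infty$. We have not shown that incoherence alone can replace the rotations. We also make no claim that an efficient algorithm attains the Bayes error. These questions, and the true rate in $n$, remain for future work.

## Appendix A. Concentration of the information density

Assume $|x_i|\le1$, and let $O$ be Haar on $SO(n)^B$. For any matrix $D'$ with $N$ columns and $\|D'\|^2\le K+2$, the information density of the observation $D'Ox+z$ is
$$\iota=-\ln\int\exp\Big\{-\tfrac12|D'O(x-x')|^2-z\cdot D'O(x-x')\Big\}\,P_x(dx'),$$
where $P_x$ is the law of $x$. We show that
$$\ln\mathbb E\,e^{\theta(\iota-\mathbb E\iota)}\lesssim\theta^2N\qquad(\theta\in\mathbb R)$$
by averaging successively over $z$, $O$ and $x$. Brackets $\langle\cdot\rangle$ denote the posterior average over $x'$.

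*The noise.* We have $|\nabla_z\iota|=|\langle D'O(x-x')\rangle|\lesssim\sqrt N$. Gaussian concentration gives variance proxy $\lesssim N$.

*The rotations.* Put $r=D'^{\mathsf T}(D'O(x-x')+z)$. Then $\nabla_{O_b}\mathbb E_z\iota=\mathbb E_z\langle r_b(x_b-x_b')^{\mathsf T}\rangle$, where the subscript selects block $b$. Hence
$$\sum_b\|\nabla_{O_b}\mathbb E_z\iota\|_F^2\le4n\,\mathbb E_z\langle|r|^2\rangle\lesssim nN.$$
The product $SO(n)^B$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$, independently of $B$ [23]. The variance proxy is again $\lesssim N$. Averaging the gradient over $x$ gives the same conclusion for $\mathcal I(O)$.

*The signal.* Expanding the square writes $\mathbb E_{O,z}\iota$ as $\frac12\mathbb E_O|D'Ox|^2$ minus an average of log-Laplace transforms in $x$. Both functions are convex and $O(\sqrt N)$-Lipschitz on $[-1,1]^N$. By Talagrand's inequality [24], a convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ is sub-Gaussian with variance proxy $O(\ell^2)$. This completes the proof.

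## Appendix B. Proof of Theorem 1(b)

First we show that, for $\|\Gamma\|\le K$, the supremum in $R_b$ can be restricted to $\gamma\le K$ without changing $\Phi$. Call the restricted function $R_b^K$.

By the proof of Lemma 2, $R_b^K(a)=R_b(a)$ for $a\ge\alpha_b(K)$. For $a\le\alpha_b(K)$ it equals $I_b(K)-\frac12\ln(1+aK)$. Moreover,
$$\partial_{a_b}\ln\det(I+A\Gamma)=\operatorname{tr}\Pi_b\Gamma(I+A\Gamma)^{-1}\le\frac{nK}{1+a_bK}.$$
So the restricted potential is nonincreasing in $a_b$ on $[0,\alpha_b(K)]$. It therefore has a minimizer at which it agrees with $\Phi_a$. Since $R_b^K\le R_b$, the two minima coincide.

Next we use the following continuity estimate [25]. If $u,u'\in\mathbb R^d$ satisfy $\mathbb E|u|^2,\mathbb E|u'|^2\le\kappa d$, and $z$ is an independent standard Gaussian vector, then
$$|I(u;u+z)-I(u';u'+z)|\le c\sqrt{(1+\kappa)d}\;\big(\mathbb E|u-u'|^2\big)^{1/2},$$
with $c$ an absolute constant.

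Clip the entries of $x$ to $[-\tau,\tau]$, where $\tau\ge1$. Apply the estimate to $\Gamma^{1/2}Ox$ and to the scalar channels with $\gamma\le K$. It shows that $\mathcal I(O)$, for every $O$, and $\Phi$ both change by at most $\omega(\tau)N$. Here $\omega$ depends only on $K$ and $\mathcal P$, and $\omega(\tau)\to0$ by uniform integrability.

Both quantities are invariant under $(x,D)\mapsto(x/\tau,\tau D)$. Part (a) therefore bounds the error per entry by $2\omega(\tau)+c_{K\tau^2}n^{-1/84}$. Letting $\tau$ grow sufficiently slowly with $n$ proves (b). ∎
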